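# Optimal Use in Place of Exclusion: Treatment Effects from Two Log-Linear Measurements Seen by the Decision Maker

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper identifies treatment effects in a Roy model whose decision maker observes two noisy measurements of the potential outcomes, together with private information of unknown form. There is no instrument, and the measurements are not excluded from selection. We assume instead that decisions maximize expected gain net of a common unknown cost, that private information is independent of the measurements given the potential outcomes, and that the measurement density is log-linear in those outcomes. The envelope theorem then gives one equation per treatment arm. Neither is observable, but their sum is.

For side-specific measurements with unknown component functions and nondegenerate outcomes, this equation identifies the joint law of the potential outcomes and the cost for generic smooth decision rules. Under a further relevance condition it gives root-$n$ inference on smoothly trimmed average effects. For Gaussian measurements and outcomes with a density, the average treatment effect is root-$n$ estimable under every such private information structure in which both treatments occur, provided that the measurements are side-specific or the outcomes are bounded. Counterexamples show that identification can fail without log-linearity, and that no polynomial rate holds uniformly if private information may be correlated with the measurement errors.

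**Keywords:** Roy model; private information; envelope theorem; auxiliary measurements; role reversal; exclusion restriction.

## 1 Introduction

This paper asks what two noisy measurements of the potential outcomes reveal when the person choosing the treatment has seen them. A physician reads a response marker $S$ and a prognostic marker $Q$, combines them with impressions that never reach the data, and treats when the expected gain is large enough. Adjustment for $(S,Q)$ fails because she has private information. Shadow-variable methods (D'Haultfoeuille, 2010) fail because she uses $(S,Q)$. The second failure is hard to avoid, since a measurement that informs the analyst is usually worth reading. Bücker (2026) discusses this obstacle for an optimizing scorer.

Our starting point is the role-reversed calibration of Hoshino, Shinoda and Otsu (2026b), in which $S$ and $Q$ exchange tasks across the treatment arms. They allow selection to depend on the measurements, provided that four propensity-weighted integral equations have solutions. No behavioral model is shown to deliver those solutions under such dependence. Their Gaussian example excludes the measurements from selection. Their full-row-rank conditions for direct dependence cannot hold on both sides when all cells have positive probability, because each measurement would need more support points than the other.

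We replace exclusion by optimal use. A small change in a reading changes the treatment only of people whose expected net gain is zero. For the purpose of differentiating expected welfare, the decision maker therefore behaves as if she ignored the reading. Differentiating in the direction that measures $Y_1$ leaves one unknown term, the mean of $Y_1Y_0$ among the treated. Differentiating in the other direction leaves the same term among the controls. These add up to a population moment, which the measurements determine. The result is an observable version of the identity $(Y-Y_1)(Y-Y_0)=0$.

The closest earlier use of optimality is D'Haultfoeuille and Maurel (2013). In an additively separable Roy model, they use derivatives of observed conditional means to identify the cost from covariate effects, and they bound the distribution of ex ante returns. Mourifié, Henry and Méango (2020), Henry, Méango and Mourifié (2020) and Rambachan (2024) derive bounds and tests from optimal choice under weaker assumptions than ours. Carneiro, Hansen and Heckman (2003) identify joint distributions through a factor model, with exclusion and support conditions. Table 1 summarizes the comparison.

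**Table 1: Sources of identification.**

| Approach | Observed variables in the decision | Main restriction | Result |
|---|---|---|---|
| Shadow variable | Excluded | Completeness | Marginal laws |
| Hoshino et al. (2026b) | Allowed | Weighted range conditions, overlap | Marginal functionals |
| Roy model with imperfect foresight | Allowed | Optimal choice, with separability or monotone shifters | Costs, bounds |
| This paper | Allowed | Optimal choice from a fixed menu, log-linear measurement | Joint law and root-$n$ effects, under the conditions below |

The paper has three main results, all based on the observable equation of Theorem 1.

1. For side-specific log-linear measurements, nondegenerate outcomes and generic smooth rules, the equation identifies the joint law of $(Y_1,Y_0)$ and the cost (Theorem 2). Large support is not needed. With binary outcomes, log-linearity asks only for smooth positive densities whose likelihood ratios have nonzero derivative. Under a relevance condition, smoothly trimmed average effects have root-$n$ normal estimators (Theorem 4).
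2. For Gaussian measurements and Bayesian decision makers, genericity is unnecessary. Suppose the outcomes have a density, both treatments occur, and either the measurements are side-specific or the outcomes are bounded. Then, given four moments, the average treatment effect (ATE) is root-$n$ estimable (Theorems 3 and 5). Overlap is not required.
3. Neither the fixed menu nor log-linearity can simply be dropped (Propositions 2 and 3).

Section 2 presents the model and the equation. Sections 3 and 4 treat identification and estimation, and Section 5 gives the counterexamples. The Appendix contains the remaining proofs.

## 2 Model and identification framework

We observe i.i.d. copies of $O=(D,Y,S,Q)$, where $Y=DY_1+(1-D)Y_0$. Covariates are held fixed. Write $Z=(Y_1,Y_0)$ with law $F$, and $W=(S,Q)$ with density $f$. The propensity and the net gain are
$$
p(z,w)=\mathbb P(D=1\mid Z=z,W=w),\qquad \Delta=Y_1-Y_0-c,
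$$
where $c$ is a constant cost. A *structure* is a law of $(D,Z,W)$ together with $c$. The ATE is $\tau=\mathbb E[Y_1-Y_0]$. For a random variable $V$ we write
$$
\langle V\rangle(w)=\mathbb E[V\mid W=w]\,f(w).
$$

**Assumption 1 (Log-linear measurement).** Given $Z=z$, the vector $W$ has density
$$
j(w\mid z)=k(w)\exp\{z\cdot u(w)-\kappa(z)\}
$$
on an open, possibly unbounded rectangle $\mathcal W$. The function $k$ is smooth and positive, and $u=(u_1,u_0)$ is a diffeomorphism onto an open subset of $\mathbb R^2$.

We study two classes.

* In the *side-specific class*, $k=k_1(s)k_0(q)$ and $u=(u_1(s),u_0(q))$. All four functions are unknown.
* In the *Gaussian class*, $W=\alpha+\Lambda Z+\varepsilon$, where $\varepsilon\sim N(0,\Sigma)$ is independent of $Z$. The parameter $\vartheta=(\alpha,\Lambda,\Sigma)$ is unknown, and $\Lambda$ and $\Sigma$ are invertible.

The function $f/k$ is the Laplace transform of $e^{-\kappa}dF$ evaluated at $u(w)$. It is finite almost everywhere, so by convexity it is finite and analytic on $u(\mathcal W)$. This justifies differentiation under the integral below.

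**Assumption 2 (Optimal choice from a fixed menu).** There is a set $\mathcal M$ of measurable functions $r:\mathbb R^2\to[0,1]$ such that, for every $w$, the function $p(\cdot,w)$ belongs to $\mathcal M$ and maximizes $\mathbb E[\Delta\, r(Z)\mid W=w]$ over $\mathcal M$.

**Assumption 3 (Obedience).** Almost everywhere,
$$
\Pi_1:=\langle D\Delta\rangle\ge0,\qquad \Pi_0:=-\langle(1-D)\Delta\rangle\ge0 .
$$

**Remark 1 (Decision rules covered).** Call a rule *Bayesian* if $D=\mathbf 1\{\mathbb E[\Delta\mid W,V]>0\}$ for a private signal $V$ that is independent of $W$ given $Z$. The signal is otherwise arbitrary. Such a rule satisfies Assumptions 2 and 3, with the menu of all functions $z\mapsto\mathbb P(V\in E\mid Z=z)$. The exclusion restriction $D\perp W\mid Z$ is Assumption 2 with a one-element menu. Assumption 2 is preserved by mixing rules with constant shares and a common cost, and so is the Bayesian property.

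### 2.1 The role-reversed product equation

Let $\partial_1,\partial_0$ denote derivatives in the coordinates $(u_1,u_0)$, and define the commuting operators
$$
Ag=k\,\partial_1(g/k),\qquad Bg=k\,\partial_0(g/k).
$$
Then $Aj=y_1j$ and $Bj=y_0j$, so
$$
A^iB^lf=\langle Y_1^iY_0^l\rangle . \tag{1}
$$
This is Tweedie's formula (see Efron, 2011). The difficulty is that $A$ and $B$ are unknown and must be calibrated against selected outcomes.

For candidate first-order operators $A',B'$ and a candidate cost $c'$, define
$$
\begin{aligned}
\rho(A',B')&=\{\langle DY\rangle-A'\langle D\rangle\}-\{\langle(1-D)Y\rangle-B'\langle1-D\rangle\},\\
\mathcal E(A',B',c')&=\langle Y^2\rangle-(A'+B')\langle Y\rangle+A'B'f-c'\rho(A',B').
\end{aligned}
$$
Every bracket here is observable. Derivatives are taken in the sense of distributions, and we write $\rho=\rho(A,B)$.

**Theorem 1 (Product equation).** *Under Assumptions 1 and 2, $\mathcal E(A,B,c)=0$. Equivalently, for every $h\in C_c^\infty(\mathcal W)$, the function*
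$$
m(O;h)=Y^2h-Y(A^*+B^*)h+B^*A^*h-c\{D(Yh-A^*h)-(1-D)(Yh-B^*h)\} \tag{2}
$$
*has mean zero. Here stars denote formal adjoints and functions are evaluated at $W$.*

*Proof.* Put $\Pi(w,w')=\int\Delta\,p(z,w')j(w\mid z)\,dF(z)$. Its gradient in $w$ is locally bounded, uniformly in $w'$. By Assumption 2,
$$
\Pi_1(w)=\Pi(w,w)=\max_{w'}\Pi(w,w'),
$$
so $\Pi_1$ is locally Lipschitz. The function $\Pi_1-\Pi(\cdot,w)$ has a minimum at $w$, so the two gradients agree wherever $\Pi_1$ is differentiable. This is the envelope argument of Milgrom and Segal (2002). It gives
$$
A\Pi_1=\langle D\Delta Y_1\rangle,\qquad B\Pi_1=\langle D\Delta Y_0\rangle \tag{3}
$$
almost everywhere, and hence as distributions.

Since $Y-cD=Y_0+D\Delta$, equations (1) and (3) imply
$$
(A+B)\langle Y-cD\rangle=\langle(Y-cD)(Y_1+Y_0)\rangle .
$$
Substituting $\langle DY_1\rangle=\langle DY\rangle$ and $\langle DY_0\rangle=Bf-\langle(1-D)Y\rangle$ gives
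$$
\langle Y(Y_1+Y_0)\rangle=(A+B)\langle Y\rangle+c\rho .
$$
Therefore $\mathcal E(A,B,c)=\langle(Y-Y_1)(Y-Y_0)\rangle=0$. Integrating against $h$ gives (2). □

**Remark 2 (Why both arms are needed).** For smooth $p$, the two armwise residuals in $\rho$ are $-\langle\partial_1p\rangle$ and $\langle\partial_0p\rangle$. Under exclusion both vanish, and each arm calibrates its own measurement. Under optimal use they need not vanish. The armwise envelope equations for $A\Pi_1$ and $B\Pi_0$ then contain $\langle DY_1Y_0\rangle$ and $\langle(1-D)Y_1Y_0\rangle$, and only the sum of these terms is supplied by (1).

The equation is quadratic in its unknowns, so it has an exact expansion.

**Proposition 1 (Exact expansion).** *Under Assumption 1,*
$$
\mathcal E(A-P,B-R,c+\delta)=\mathcal E(A,B,c)+\mathcal L+\mathcal N,
$$
*where, with $[A,R]=AR-RA$,*
$$
\mathcal L=P\Pi_1+R\Pi_0-[A,R]f-\delta\rho,\qquad
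\mathcal N=PRf-\delta\{P\langle D\rangle-R\langle1-D\rangle\}.
$$

*Proof.* Expand the left side, and use $\Pi_1=\langle Y\rangle-c\langle D\rangle-Bf$ and $\Pi_0=\langle Y\rangle+c\langle1-D\rangle-Af$. □

## 3 Identification

### 3.1 Side-specific measurements with unknown component functions

Call a rule *smooth* if it is infinitely differentiable in $w$ and each derivative is locally bounded, uniformly in $z$. In the side-specific class, competing operators differ from the true ones by
$$
P=a(s)A+\bar a(s),\qquad R=b(q)B+\bar b(q),
$$
and $[A,R]=0$. Put $g_1=aY_1+\bar a$ and $g_0=bY_0+\bar b$. For a smooth rule satisfying Assumption 2 and for $\iota\in\{0,1\}$, equation (3) gives
$$
\begin{aligned}
\mathcal L+\iota\mathcal N={}&\langle(\Delta-\iota\delta)(g_1+g_0)p\rangle
+\delta\langle(1-\iota a)\partial_1p+(1-\iota b)\partial_0p\rangle\\
&-\langle(\Delta-\iota\delta)g_0\rangle+\iota\langle g_1g_0\rangle .
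\end{aligned} \tag{4}
$$
No derivative or integral of $a,\bar a,b,\bar b$ appears. On a $5\times5$ grid of readings, setting (4) to zero gives 25 algebraic equations in 21 unknowns.

Call such a rule *separating* if the following holds on every open subrectangle of $\mathcal W$ and for both values of $\iota$: the only continuous $(a,\bar a,b,\bar b,\delta)$ with $\iota a\neq1$ everywhere that makes (4) vanish is zero. The case $\iota=1$ says that the product equation has a unique admissible root. The case $\iota=0$ says that its derivative there is injective.

**Theorem 2 (Generic identification).** *Consider the side-specific class.*

*(i) If the rule is separating, then $c$ and the law of $(Y_1,Y_0,S,Q)$ are identified among all structures in this class that satisfy Assumption 2.*

*(ii) Fix $F$, $j$ and $c$. Suppose that $F$ is not concentrated on a line, $\mathbb P(\Delta=0)=0$, and $0<\mathbb P(\Delta>0)<1$. There is a smooth Bayesian rule $p^*$ such that, for every smooth rule $p$ satisfying Assumption 2, the rule $(1-t)p+tp^*$ is separating for all but countably many $t\in[0,1]$.*

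Part (ii) expresses genericity through a fixed probe, in the spirit of Hunt, Sauer and Yorke (1992). The mixture is Bayesian whenever $p$ is. For binary outcomes, the hypotheses hold if all four response types occur and $0<|c|<1$. Some exceptional rules are unavoidable: if $p\equiv1$, then $Y_0$ is never observed.

The proof needs a rich family of Bayesian rules. Let $\phi$ be a measurable function of $z$ with values in a compact subset of $(1/2,1)$. With probability $1-\phi(Z)$ the decision maker learns $Z$. Otherwise she sees $V\in(0,1)$, with density $2v$ if $\Delta>0$ and $2(1-v)$ if $\Delta<0$. Writing $\Delta_\pm$ for the positive and negative parts of $\Delta$, her rule is
$$
p_\phi=\mathbf 1\{\Delta>0\}(1-\phi\theta^2)+\mathbf 1\{\Delta<0\}\phi(1-\theta)^2,
\qquad \theta=\frac1{1+o_\phi},\quad o_\phi=\frac{\langle\Delta_+\phi\rangle}{\langle\Delta_-\phi\rangle}. \tag{5}
$$
These rules are smooth, uniformly in $\phi$.

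Fix a basis of the polynomials in $z$ of degree at most two, modulo $F$-null functions. Given a grid, let $\zeta(p)\in\mathbb R^N$ list, at each grid point, the numbers $\langle\partial_1p\rangle$, $\langle\partial_0p\rangle$ and $\langle gp\rangle$ for $g$ in this basis.

**Lemma 1 (Richness).** *Under the conditions of Theorem 2(ii), there is a countable dense set of $5\times5$ grids with two properties. On each grid, the values of $\mathbb E[\Delta\mid W=w]$ are nonzero and not all equal. For each grid, the vectors $\zeta(p_\phi)$ affinely span $\mathbb R^N$.*

*Proof of Theorem 2.* (i) An observationally equivalent structure gives a second root of the product equation. Its operator $A-P$ has a nonvanishing leading coefficient, so $a\ne1$ everywhere. Separation gives $P=R=0$ and $\delta=0$. Equation (1) then identifies all moments of $Z$ given $W$. They determine the conditional law, because its moment generating function is finite near zero.

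(ii) Fix a grid from Lemma 1 and a value of $\iota$. Let $x\in\mathbb R^{21}$ collect $\delta$ and the values of $(a,\bar a,b,\bar b)$ on the grid. Consider the pairs $(x,\zeta)$ that solve the 25 equations, with $x\ne0$ and $\iota a\ne1$. They form a semialgebraic set, and we claim that its dimension is less than $N$.

Each equation is affine in its own block of $\zeta$. Call a grid point *inactive* if the coefficient of that block is zero. At an inactive point, (4) forces $\delta=0$ and $\Delta(g_1+g_0)=0$ almost surely. By the assumptions on $F$, we get $a=b=0$ and $\bar a=-\bar b=:d$. The equation becomes $d\langle\Delta\rangle=\iota d^2f$, so
$$
d\in\{0,\ \mathbb E[\Delta\mid W=w]\}.
$$
An inactive point thus restricts the unknowns of its row and its column to a finite set.

If no point is inactive, the dimension is at most $21+N-25$. Otherwise, suppose the inactive points occupy $r$ rows and $r'$ columns. Then $x$ ranges over a set of dimension at most $20-2r-2r'$, and at least $25-rr'$ points are active. The second number exceeds the first by
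$$
9-(r-2)(r'-2),
$$
which is positive unless $r=r'=5$. In that last case $x$ ranges over a finite set, and it suffices to find one active point. If every point were inactive, $d$ would be common to the whole grid. Lemma 1 would then force $d=0$, and so $x=0$. This proves the claim.

Projection does not increase semialgebraic dimension, and a semialgebraic subset of $\mathbb R^N$ of dimension below $N$ lies in a proper algebraic set (Bochnak, Coste and Roy, 1998, Section 2.8). Hence there is a nonzero polynomial $H$ such that $H(\zeta)\ne0$ rules out every such $x$. Varying the grid and $\iota$ gives countably many polynomials.

For each grid, choose finitely many rules $p_\phi$ whose vectors affinely span $\mathbb R^N$. Consider all mixtures of these countably many rules, indexed by the unit simplex of $\ell^1$. For each $H$, the set of weights with $H(\zeta)\neq0$ is open and nonempty. It is dense because $H(\zeta)$ is polynomial along segments. By Baire's theorem, one mixture $p^*$ makes every $H$ nonzero. It is smooth and Bayesian.

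For any $p$, the polynomial $t\mapsto H\{(1-t)\zeta(p)+t\zeta(p^*)\}$ is nonzero at $t=1$, so it has finitely many roots. Outside a countable set of $t$, every admissible solution on a subrectangle therefore vanishes on all the chosen grids inside it. By density and continuity it vanishes identically. □

Part (i) also identifies the effects on the treated and on the controls whenever the means exist, as well as the share of people who benefit. For a Bayesian rule it identifies the value of the private information, which at reading $w$ is $\Pi_1/f-\max\{\mathbb E[\Delta\mid W=w],0\}$.

### 3.2 Gaussian measurements

In the Gaussian class,
$$
(A,B)^\top=\Lambda^{-1}(\Sigma\nabla_w+w-\alpha).
$$
The map from $\vartheta$ to the coefficients of these operators is injective, with injective derivative.

**Theorem 3 (Identification for every obedient rule).** *Consider the Gaussian class. Suppose that Assumption 3 holds, $F$ has a density, and $0<\mathbb P(D=1)<1$. Suppose also that either*

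*(a) the model restricts $\Lambda$ and $\Sigma$ to be diagonal, or*

*(b) $Z$ is bounded.*

*Then:*

*(i) $\vartheta$ and $F$ are identified among structures in the model with arbitrary outcome laws and selection rules.*

*(ii) If $-(P,R)$ is the derivative of $(A,B)$ in a direction $\dot\vartheta$ of the model and $\mathcal L=0$, then $\dot\vartheta=0$ and $\delta\rho=0$.*

In case (b), each measurement may load on both outcomes and the errors may be correlated. Part (i) is identification at infinity, as in Chamberlain (1986) and Heckman (1990). By itself it gives no polynomial rate, as Proposition 2 shows. Part (ii), combined with Theorem 1, is what gives the parametric rate.

Put $e=(1,-1)$ and $\mathcal H=\{z:y_1>y_0\}$. Call a distribution $U$ on $\mathbb R^2$ *negligible* if
$$
U\{\varphi(\cdot-te)\}=O(e^{\epsilon t})\quad\text{as }t\to\infty
$$
for every $\epsilon>0$ and $\varphi\in C_c^\infty$. Derivatives and polynomial multiples of negligible distributions are negligible. A signed measure $\mu$ has *Gaussian tails* if $\int e^{\gamma|z|^2}d|\mu|<\infty$ for some $\gamma>0$.

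**Lemma 2 (Half-plane lemma).** *Let $T$ be a finite sum of signed measures with Gaussian tails and first derivatives of such measures. If $u\mapsto T(e^{z\cdot u})$ is negligible, then $T=0$ on $\mathcal H$.*

*Proof of Theorem 3.* **Normalization.** Subtract $c$ from $Y_1$, so that $\Delta=Y_1-Y_0$. This leaves $P,R,\Pi_1,\Pi_0$ and $\rho$ unchanged. Use the coordinates $u=\Lambda^\top\Sigma^{-1}(w-\alpha)$, and divide all densities by the $N(\alpha,\Sigma)$ density. Then $A=\partial_1$, $B=\partial_0$, and
$$
\langle g(Z)\rangle=\int g(z)e^{z\cdot u}d\nu(z),\qquad
d\nu=\exp(-z^\top\Lambda^\top\Sigma^{-1}\Lambda z/2)\,dF .
$$
The measure $\nu$ has Gaussian tails. It charges both sides of the diagonal, because obedience holds, both treatments occur, and $\Delta\ne0$ almost surely.

In both parts of the theorem, $P=a\cdot\nabla_u+b\cdot u+d$ for constants $a=(a_1,a_0)$, $b=(b_1,b_0)$ and $d$. In case (a), $a_0=b_0=0$. Applying $P$ to the Laplace transform of $\mu$ gives the Laplace transform of
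$$
P^\dagger\mu=(a\cdot z+d)\mu-b\cdot\nabla\mu .
$$
We use one elementary fact. Suppose $b\neq0$ and $b\cdot\nabla\mu=\ell\mu$ on $\mathcal H$, with $\ell$ smooth. Locally, $\mu$ is then a positive smooth function times a distribution that is invariant in direction $b$. If $\mu\ne0$ on $\mathcal H$, its support therefore contains a half-line parallel to $b$.

**The control arm is negligible.** Obedience gives $\langle(1-D)\Delta_+\rangle\le\langle\Delta_-\rangle$. Splitting at $\Delta=\epsilon$, we obtain for $t\ge0$
$$
\langle1-D\rangle(u+te)\le e^{\epsilon t}f(u)+\epsilon^{-1}\langle\Delta_-\rangle(u).
$$
Thus $\langle1-D\rangle$ is negligible. So is $\langle(1-D)|Z|\rangle$: split at $|z|=Kt$, and note that for large $K$ the Gaussian tails bound the outer integral uniformly in $t$. It follows that $\Pi_0$ and
$$
\rho=(A+B)\langle1-D\rangle-\langle(1-D)(Y_1+Y_0)\rangle
$$
are negligible.

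**Part (i).** Mark an observationally equivalent structure by primes, and put $P=A-A'$. Let $g=g(Y_1)$ be bounded with compact support. The treated parts of $\langle g\rangle$ and $\langle g\rangle'$ coincide, so
$$
|\langle g\rangle-\langle g\rangle'|\le2\sup|g|\,\langle1-D\rangle .
$$
The same reasoning applies to $Y_1g$. Consequently
$$
P\langle g\rangle=\langle Y_1g\rangle-\langle Y_1g\rangle'+A'\{\langle g\rangle'-\langle g\rangle\}
$$
is negligible. Lemma 2 gives $P^\dagger(g\nu)=0$ on $\mathcal H$.

Choose $g$ so that $g\nu\ne0$ on $\mathcal H$. Its support is bounded in $y_1$ in case (a), and bounded in case (b). The half-line fact gives $b=0$ in either case. Then $a\cdot z+d$ vanishes on a set of positive Lebesgue measure, so $P=0$. Exchanging the arms gives $B'=B$. Hence $\vartheta'=\vartheta$, and Gaussian deconvolution gives $F'=F$.

**Part (ii).** Differentiating $[A,B]=0$ gives $[A,R]=[B,P]=b_0$. Since $\Pi_1=\langle\Delta\rangle+\Pi_0$, the equation $\mathcal L=0$ makes $P\langle\Delta\rangle-b_0f$ negligible. By Lemma 2, the measure $\mu=\Delta\nu$ satisfies
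$$
b\cdot\nabla\mu=(a\cdot z+d-b_0/\Delta)\mu\quad\text{on }\mathcal H .
$$
In case (b), bounded support forces $b=0$. In case (a), $b_1\ne0$ would give $\mu=e^{G(y_1)}dy_1\,\mu_0(dy_0)$ on $\mathcal H$, for a polynomial $G$ and a nonzero positive measure $\mu_0$. Then $\nu=\mu/(y_1-y_0)$ would have infinite mass near the diagonal.

So $b=0$ in both cases, and $P=0$ as before. Exchanging the arms gives $R=0$. Hence $\dot\vartheta=0$, and $\mathcal L=0$ reduces to $\delta\rho=0$. □

## 4 Estimation and inference

### 4.1 Side-specific measurements

Fix a compact rectangle $I\times J\subset\mathcal W$ and a smooth weight $\omega$ supported in its interior. The target is the trimmed effect
$$
\tau_\omega=\mathbb E[\omega(W)(Y_1-Y_0)]=\int\omega\,(A-B)f\,dw .
$$
Write $A=\xi_1(s)\partial_s+\chi_1(s)$, $B=\xi_0(q)\partial_q+\chi_0(q)$ and $\eta=(\xi_1,\chi_1,\xi_0,\chi_0,c)$.

**Assumption 4 (Relevance).** For each $s\in I$, the functions $\Pi_1(s,\cdot)$ and $\partial_s\Pi_1(s,\cdot)$ are linearly independent on $J$. For each $q\in J$, the functions $\Pi_0(\cdot,q)$ and $\partial_q\Pi_0(\cdot,q)$ are linearly independent on $I$.

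Where $\Pi_1>0$, the first condition says that $\mathbb E[D\Delta Y_1\mid W]/\mathbb E[D\Delta\mid W]$ varies with $Q$. Thus $Q$ supplies the variation that calibrates $S$, and the roles are reversed in the second condition.

Estimate $f,\langle D\rangle,\langle Y\rangle,\langle DY\rangle$ and $\langle Y^2\rangle$ by kernel smoothing. Use a smooth, compactly supported kernel of order at least nine and bandwidth $n^{-1/16}$. Substituting the estimates into $\mathcal E$ gives $\widehat{\mathcal E}$.

Let $\varrho=\varrho_1(s)\varrho_0(q)$ be smooth, nonnegative, and positive exactly on the interior of $I\times J$. Put $r_n=n^{-5/16}$, and define
$$
\widehat\eta\in\arg\min_{\eta':\ |\xi_1'|,|\xi_0'|\ge\underline\xi}
\left\{\int\widehat{\mathcal E}(\eta')^2\varrho\,dw+r_n^2\|\eta'\|_{H^1}^2\right\},
\qquad
\widehat\tau_\omega=\int\omega\,(\widehat A-\widehat B)\widehat f\,dw .
$$
The penalty is $c'^2$ plus the squared Sobolev $H^1$ norms of the four functions. The constant $\underline\xi>0$ is chosen strictly below the true minima of $|\xi_1|$ on $I$ and $|\xi_0|$ on $J$.

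**Theorem 4 (Root-$n$ inference with unknown component functions).** *In the side-specific class, suppose that the rule is separating and Assumption 4 holds. There is $h\in C_c^\infty(\mathcal W)$ such that*
$$
\sqrt n(\widehat\tau_\omega-\tau_\omega)=\frac1{\sqrt n}\sum_{i=1}^n
\{(A^*-B^*)\omega(W_i)-\tau_\omega-m(O_i;h)\}+o_p(1).
$$
*The summands have mean zero and finite variance, so $\widehat\tau_\omega$ is asymptotically normal.*

*Proof.* **Consistency.** The five estimated functions and their derivatives up to order two have $L^2(I\times J)$ error $O_p(r_n)$. Indeed, the variances are $O(n^{-1+6/16})$ and the biases are $O(n^{-9/16})$.

Comparing the criterion at $\widehat\eta$ and at $\eta$ gives $\|\widehat\eta\|_{H^1}=O_p(1)$. It also shows that $\widehat{\mathcal E}(\widehat\eta)$, and hence $\mathcal E(\widehat\eta)$, has $L^2(\varrho)$ norm $O_p(r_n)$. Bounded sets of $H^1$ on an interval are relatively compact in the uniform norm. Separation with $\iota=1$ therefore gives $\widehat\eta\to\eta$ uniformly, in probability.

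**Rate.** Let $T$ be the derivative of $\mathcal E$ at $\eta$, as a map from
$$
\mathbb H=L^2(\varrho_1)^2\times L^2(\varrho_0)^2\times\mathbb R
$$
to $L^2(\varrho)$. By Proposition 1, the two functional diagonal blocks of $T^*T$ are multiplication by smooth $2\times2$ Gram matrices. Assumption 4 makes these matrices uniformly positive definite. The remaining blocks have smooth kernels or finite rank, so $T^*T$ is Fredholm of index zero.

Inverting the Gram matrices shows that $\gamma$ is smooth whenever $T^*T\gamma$ is smooth. In particular, elements of the kernel are smooth, and separation with $\iota=0$ makes them zero. Thus $T^*T$ is boundedly invertible. The term $\mathcal N$ has norm $O(\|\widehat\eta-\eta\|_{\mathbb H}^2)$, so $\|\widehat\eta-\eta\|_{\mathbb H}=O_p(r_n)$.

**Expansion.** The functional $\dot\eta\mapsto\int\omega(\dot A-\dot B)f$ has a smooth representer $v\in\mathbb H$. Put $\gamma=(T^*T)^{-1}v$ and $h=\varrho\,T\gamma$. With probability tending to one, the constraint on $\widehat\eta$ is slack.

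The derivative of $\widehat{\mathcal E}$ at $\widehat\eta$ in direction $\gamma$ differs from $T\gamma$ by $O_p(r_n)$ in $L^2(\varrho)$. The first-order condition in that direction therefore gives
$$
\int h\,\widehat{\mathcal E}(\widehat\eta)=O_p(r_n^2).
$$
By Cauchy–Schwarz, $\widehat{\mathcal E}(\widehat\eta)-\widehat{\mathcal E}(\eta)-T(\widehat\eta-\eta)$ has $L^1(\varrho)$ norm $O_p(r_n^2)$. Also $\int hT\dot\eta=\int\omega(\dot A-\dot B)f$ for every $\dot\eta$. Hence
$$
\widehat\tau_\omega=\int\omega(A-B)\widehat f-\int h\,\widehat{\mathcal E}(\eta)+O_p(r_n^2).
$$
Moving the derivatives and the kernel onto the smooth test functions turns the two integrals into the stated sample averages, with error $O_p(n^{-9/16})$. Both remainders are $o_p(n^{-1/2})$. The variance is finite because $\langle Y^4\rangle$ is locally bounded. □

The equation for $\gamma$ is of the second kind and is well posed. No source condition or first-stage rate has to be assumed.

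### 4.2 Gaussian measurements

Choose test functions $h_1,h_2,\ldots\in C_c^\infty(\mathbb R^2)$ that separate distributions. Scale them so that
$$
\sum_i\ \sup_w\ (1+|w|^2)\max_{|\beta|\le2}|\partial^\beta h_i(w)|<\infty .
$$
Let $M(\vartheta',c')\in\ell^2$ list the expectations of (2) at candidate parameters, and let $M_n$ be its sample version. Parameters range over a compact set $\mathcal K$ on which $\Lambda$ and $\Sigma$ are invertible.

The moment equation may have several roots, so a first step discards the irrelevant ones. Take a convergence-determining sequence of continuous functions $g_i$ of $O$, bounded by one. Measure the distance between observed laws $\mu,\mu'$ by $\sum_i2^{-i}|\mu g_i-\mu'g_i|$. Let $\mathcal K_n$ contain the parameters in $\mathcal K$ of obedient structures whose observed law is within $n^{-1/4}$ of the empirical law.

Let $(\widetilde\vartheta,\widetilde c)$ minimize $\|M_n\|$ over $\mathcal K_n$, up to $1/n$. Let $(\widehat\vartheta,\widehat c)$ be one Gauss–Newton step from this point. Define
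$$
\widetilde\tau=e^\top\widetilde\Lambda^{-1}(\overline W-\widetilde\alpha),
$$
and define $\widehat\tau$ in the same way. If $c$ is known, it is held fixed throughout.

**Theorem 5 (Root-$n$ estimation of the ATE).** *Suppose that Assumption 2 and the conditions of Theorem 3 hold, $\mathbb E|Z|^4<\infty$, and the true parameter is interior to $\mathcal K$. Then $\widetilde\tau-\tau=O_p(n^{-1/2})$. If in addition $\rho\ne0$ or $c$ is known, then $\widehat\tau$ is asymptotically linear with a square-integrable influence function, and hence asymptotically normal.*

*Proof.* The moment vector is a finite linear combination of square-integrable $\ell^2$-valued variables, with coefficients smooth in the parameters. Thus $M_n-M$ and its derivatives are $O_p(n^{-1/2})$, uniformly on $\mathcal K$.

We claim that there is $K<\infty$ such that
$$
|\vartheta'-\vartheta|+|c'-c|\mathbf 1\{\rho\ne0\}\le K\|M(\vartheta',c')\| \tag{6}
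$$
for all obedient structures with parameters in $\mathcal K$ and observed law close enough to the true one.

If not, take a sequence violating (6) with $K\to\infty$ and with observed laws converging to the truth. Since $Z=\Lambda^{-1}(W-\alpha-\varepsilon)$, the latent laws are tight. Along a subsequence they converge to a Gaussian structure with the true observed law and some cost $c_\infty$.

This limit is obedient. To see this, integrate Assumption 3 against a nonnegative $h\in C_c$. On $\{h(W)\neq0\}$ we have $|Z|\le C(1+|\varepsilon|)$, which gives uniform integrability. By Theorem 3(i), the limit has the true $\vartheta$ and $F$, so it also satisfies the hypotheses of Theorem 3.

There are two cases.

* If $\rho=0$, then $M(\vartheta,c')=0$ for every $c'$. Theorem 3(ii), applied to the limit structure, makes $\partial_\vartheta M(\vartheta,c_\infty)$ injective.
* If $\rho\ne0$, then either $c_\infty\neq c$ and $M(\vartheta,c_\infty)\ne0$, or $c_\infty=c$ and the full derivative of $M$ is injective by Theorem 3(ii).

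In each case (6) holds along the subsequence for some finite $K$, which is a contradiction.

With probability tending to one, the truth belongs to $\mathcal K_n$ and (6) applies to all of $\mathcal K_n$. Since $M(\vartheta,c)=0$ by Theorem 1, we have $\|M(\widetilde\vartheta,\widetilde c)\|=O_p(n^{-1/2})$. The first assertion follows.

Under the additional condition, all estimated parameters are root-$n$ consistent and the derivative $\dot M$ at the truth is injective. The Gauss–Newton estimator then has error
$$
-(\dot M^*\dot M)^{-1}\dot M^*M_n(\vartheta,c)+O_p(n^{-1}).
$$
The delta method completes the proof. □

## 5 Limits of the assumptions

Any obedient rule is optimal for a decision maker whose private signal is $D$ itself (compare Bergemann and Morris, 2016). Keeping only Assumption 3 therefore allows private information to be correlated with the measurement errors. Theorem 3(i) still identifies the ATE, but the rate collapses.

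**Proposition 2 (No polynomial rate without a fixed menu).** *There are obedient Gaussian structures $\mathbb P_\delta$, for small $\delta\ge0$, that satisfy the conditions of Theorem 3 and have bounded outcomes, $\Lambda=\Sigma=I$ and $c=0$. The structure $\mathbb P_0$ is Bayesian. For some $K$ and $\delta_n=\exp(-K\sqrt{\log n})$,*
$$
\liminf_{n\to\infty}\ \inf_{\widehat\tau}\ \max_{\delta\in\{0,\delta_n\}}
\mathbb P_\delta\{|\widehat\tau-\tau(\mathbb P_\delta)|\ge\delta_n/2\}\ge\tfrac12 .
$$

Log-linearity is what makes the two unknown terms in Remark 2 add up to a population moment. Without it, the envelope equations can be absorbed by the unobserved counterfactuals.

**Proposition 3 (Nonidentification without log-linearity).** *Let the outcomes have finite supports, with all cells of positive probability. Let $j=j_1(s\mid y_1)j_0(q\mid y_0)$ be smooth and positive on a compact rectangle. Suppose that $\partial_s\log j_1$ is not affine in $y_1$ for any $s$, and that $\partial_q\log j_0$ is not constant in $y_0$ for any $q$. Let $p$ be smooth with $0<p<1$ and $\Pi_1,\Pi_0>0$, and suppose that for some $\gamma>0$*
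$$
\Pi(w,w)-\Pi(w,w')\ge\gamma|w-w'|^2\quad\text{for all }w,w'. \tag{7}
$$
*Then an interval of ATE values is generated by observationally equivalent structures that have measurement densities of this product form and satisfy Assumptions 2 and 3 with the same cost.*

Such rules exist. Suppose that $\Delta$ is never zero and takes both signs, and that both scores increase strictly in the outcome. Let $v(w)$ be the vector with entries $\Delta j(w\mid z)F(z)$. Then $v/|v|$ is an embedding of the rectangle, and for small $\epsilon$ the rule
$$
p=(1-\epsilon)\mathbf 1\{\Delta>0\}+\epsilon\{1/2+v/(4|v|)\}
$$
meets the conditions.

## 6 Conclusion

A measurement that enters the treatment decision can still be used to correct for selection, provided that it enters optimally. With two log-linear measurements, the envelope equations of the two arms combine into one observable equation. For nondegenerate outcomes, that equation generically identifies the joint law of the potential outcomes in the side-specific class. Under the conditions of Theorem 5, it makes the ATE root-$n$ estimable in the Gaussian class for every Bayesian rule.

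The restrictions are substantive. Costs may vary with observed covariates, but not with the measurements or with unobservables. The measurements must be continuous. The exceptional rules in Theorem 2 are not characterized. The asymptotic results are pointwise, and no efficiency claim is made. The first step in Section 4.2 establishes that an estimator exists but is not designed for computation.

## A Additional proofs

### A.1 Proof of Lemma 1

Gradients are taken in $u$, and the functions $\phi$ carry the uniform norm. We have
$$
\nabla\log o_\phi=\frac{\langle Z\Delta_+\phi\rangle}{\langle\Delta_+\phi\rangle}
-\frac{\langle Z\Delta_-\phi\rangle}{\langle\Delta_-\phi\rangle}.
$$
Suppose $\beta\cdot\nabla\log o_\phi(w)=0$ at a fixed $w$ for a nonempty open set of $\phi$. Varying $\phi$ separately on $\{\Delta>0\}$ and $\{\Delta<0\}$ shows that $\beta\cdot Z$ equals the same constant on both events. Since $F$ is not concentrated on a line,
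$$
\beta=0 . \tag{8}
$$
We can therefore choose $\phi_0$ such that both partial derivatives of $o_{\phi_0}$ are nonzero at some point. By analyticity in $u$, the grids on which $o_{\phi_0}$ takes 25 distinct values form an open dense set.

The function $\mathbb E[\Delta\mid W=w]$ is analytic in $u$, and its derivative in direction $(1,-1)$ is $\operatorname{Var}(\Delta\mid W=w)>0$. The first property in the lemma thus also holds on an open dense set of grids. Choose a countable dense subset of the intersection.

Fix one of these grids, with points $w_i$. Suppose that
$$
\sum_{i=1}^{25}\{\langle g_ip_\phi\rangle(w_i)+\beta_i\cdot\langle\nabla p_\phi\rangle(w_i)\}
$$
does not depend on $\phi$, where the $g_i$ are polynomials of degree at most two. We must show that every $g_i$ is $F$-null and every $\beta_i$ is zero.

Take $\phi$ near $\phi_0$, so that the numbers $o_i=o_\phi(w_i)$ are distinct. Put
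$$
G_i^\pm=\langle g_i\phi\mathbf 1\{\pm\Delta>0\}\rangle(w_i),\qquad
M_i^\pm=\langle\phi\mathbf 1\{\pm\Delta>0\}\rangle(w_i)>0 .
$$
Multiply $\phi$ on $\{\Delta>0\}$ by a number $\lambda$ near one. By (5), the $i$th summand equals a constant plus
$$
\frac{\lambda(\lambda o_i^2G_i^--G_i^+)}{(1+\lambda o_i)^2}
+\frac{2\lambda^2o_i(M_i^++o_iM_i^-)}{(1+\lambda o_i)^3}\,\beta_i\cdot\nabla\log o_\phi(w_i).
$$
These rational functions of $\lambda$ have a constant sum, and their possible poles $-1/o_i$ are distinct. So none of them has a pole.

The third-order term gives $\beta_i\cdot\nabla\log o_\phi(w_i)=0$. The first numerator must then be divisible by $(1+\lambda o_i)^2$. It has degree at most two and vanishes at zero, so $G_i^+=G_i^-=0$. These equalities hold for an open set of $\phi$. Hence $g_i=0$ almost surely, and $\beta_i=0$ by (8). □

### A.2 Proof of Lemma 2

Write $\Delta=y_1-y_0$. Fix a real $\varphi\in C_c^\infty$, and put
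$$
\widehat\varphi(z)=\int\varphi(u)e^{z\cdot u}du,\qquad G(\zeta)=T(\widehat\varphi\,e^{\zeta\Delta}).
$$
The function $G$ is entire. For $\zeta=t+iv$, the Gaussian tails give $|G(\zeta)|\le C(1+|\zeta|)e^{Ct^2}$. Negligibility gives $G(t)=O(e^{\epsilon t})$ as $t\to\infty$.

We follow the Phragmén–Lindelöf argument of Hardy (1933). Let $H(\zeta)=e^{-\epsilon\zeta}G(\zeta)/(1+\zeta)$. For some $C'$, we have $|H|\le C'e^{Ct^2}$ on $t\ge0$, and $|H|\le C'$ on the positive real axis. For $\sigma>0$,
$$
|H(\zeta)e^{i\sigma\zeta^2}|\le C'e^{Ct^2-2\sigma tv}\le C'
\quad\text{if }t\ge0,\ v\ge Ct/(2\sigma).
$$
The rest of the first quadrant is a sector of opening less than $\pi/2$. There the function has order at most two and is bounded by $C'$ on the boundary, so it is bounded by $C'$ inside. Letting $\sigma\downarrow0$ and using conjugate symmetry gives
$$
|G(\zeta)|\le C'(1+|\zeta|)e^{\epsilon t},\qquad t\ge0 .
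$$

Let $\psi\in C_c^\infty$ be supported in $[r_0,\infty)$ with $r_0>\epsilon$. Put $\widetilde\psi(\zeta)=\int\psi(r)e^{-\zeta r}dr$, which is $O(e^{-r_0t}|\zeta|^{-3})$ for $t\ge1$. Laplace inversion gives
$$
T\{\widehat\varphi\,\psi(\Delta)\}=\frac1{2\pi}\int G(t+iv)\widetilde\psi(t+iv)\,dv ,
$$
and the right side tends to zero as $t\to\infty$.

Since $\varphi$ is arbitrary, the Laplace transform of $\psi(\Delta)T$ vanishes on $\mathbb R^2$. It is entire, so the Fourier transform vanishes too, and $\psi(\Delta)T=0$. Finally, $\epsilon$ and $\psi$ are arbitrary. □

### A.3 Proof of Proposition 2

The construction hides a location shift everywhere except in the tails, a device also used for missing data by Ma et al. (2024).

Under $\mathbb P_0$, let $Y_1,Y_0$ be independent with density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$. Take $\alpha=0$, and use the rule (5) with $\phi\equiv1$. Direct calculation gives
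$$
\Pi_1=(1-\theta)^2\langle|\Delta|\rangle,\qquad \Pi_0=\theta^2\langle|\Delta|\rangle .
$$
For $T\ge1$ and $|w|\le T$, the posterior density of $Z$ is within a factor $e^{CT}$ of the prior. Take $T=c_1\log(1/\delta)$ with $c_1$ small. Then $p$, $1-p$, $\Pi_1/f$ and $\Pi_0/f$ are all at least $\delta^{1/3}$ on $|w|\le T$, for small $\delta$.

Under $\mathbb P_\delta$, shift $Y_1$ up by $\delta$ and set $\alpha=(-\delta,0)$. The ATE rises by $\delta$, and the law of $(Y_0,W)$ is unchanged. Let $\ell$ be the ratio of the old joint density of $(Z,W)$ to the new one. On
$$
E=\{|y_1|\le1-\delta^{1/4},\ |w|\le T\}
$$
we have $\ell=1+O(\delta^{1/2})$, because the log-density of $Y_1$ has derivative $O(\delta^{-1/2})$ near this set.

Define $p_\delta=p\ell$ on $E$, which is at most one. Set $p_\delta=0$ on the rest of $\{|w|\le T\}$, and $p_\delta=\mathbf 1\{\Delta>0\}$ on $\{|w|>T\}$.

On $|w|\le T$, the new treated law of $(Z,W)$ is the old one restricted to $E$. The omitted conditional probability is at most $Ce^{CT}\exp(-\delta^{-1/4}/2)=o(\delta)$. Hence $\Pi_1/f$ and $\Pi_0/f$ change by $O(\delta)$ and stay positive. Obedience is immediate on $|w|>T$.

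The control law of $(Y_0,W)$ is the population law minus the treated law. The two observed laws are therefore within total variation distance
$$
C\,\mathbb P_0(E^c)\le C\exp\{-c_2\log^2(1/\delta)\}
$$
for some $c_2>0$. For large $K$ this is $o(1/n)$ at $\delta=\delta_n$. The total variation distance between the two sample laws then tends to zero, and the two-point testing bound gives the result. □

### A.4 Proof of Proposition 3

As in Hoshino, Shinoda and Otsu (2026a), a change in the latent law is absorbed by the selection rule. Here the new rule must also remain optimal.

Choose two values $y^a,y^b$ of $Y_1$. For small $\epsilon\ge0$, put
$$
j_1'(\cdot\mid y^a)=(1-\epsilon)j_1(\cdot\mid y^a)+\epsilon j_1(\cdot\mid y^b),
$$
$$
F'(y^a,y_0)=\frac{F(y^a,y_0)}{1-\epsilon},\qquad
F'(y^b,y_0)=F(y^b,y_0)-\epsilon F'(y^a,y_0),
$$
and leave everything else unchanged. The law of $(Y_0,W)$ is preserved. The ATE changes by $(y^a-y^b)\mathbb P(Y_1=y^a)\epsilon/(1-\epsilon)$.

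At each $w$ we seek a table $t'(z)=p'j'F'$ with the same row and column sums as $t=pjF$, and with
$$
\sum_z\Delta\,t'(z)\nabla_w\log j'(w\mid z)=\nabla\Pi_1(w). \tag{9}
$$
Equality of the row and column sums gives observational equivalence. At $\epsilon=0$, the table $t$ solves this linear system by the envelope argument.

After one redundant marginal constraint is removed, the system has full row rank. To check this, suppose that
$$
\Delta\{\lambda_1\partial_s\log j_1+\lambda_0\partial_q\log j_0\}
$$
is additive in $(y_1,y_0)$. Taking double differences shows that $\lambda_1$ times any secant slope of the first score equals $\lambda_0$ times any secant slope of the second. The first score is not affine, so $\lambda_1=0$. The second is not constant, so $\lambda_0=0$.

The least-norm correction to $t$ is therefore smooth in $(w,\epsilon)$, and $p'\to p$ in $C^2$ as $\epsilon\to0$. For small $\epsilon$ we have $0<p'<1$, and strict obedience persists.

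Because $\Delta$ is additive, $\Pi'(w,w)=\Pi_1(w)$. By (9), the loss $\Pi'(w,w)-\Pi'(w,w')$ and its gradient in $w$ vanish at $w=w'$. Its Hessian in $w$ converges uniformly to that of the original loss. Taylor's formula and (7) give
$$
\Pi'(w,w)-\Pi'(w,w')\ge\tfrac\gamma2|w-w'|^2
$$
for small $\epsilon$. Thus Assumption 2 holds with the menu $\{p'(\cdot,w)\}_w$. □
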